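\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Frank--Wolfe Property and James' Theorem for Unbounded Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A closed convex set has the Frank--Wolfe property if every generalized polyhedral convex function with a finite infimum on the set attains that infimum. We prove that, in a complete locally convex space, every set which has this property and contains no line is weakly complete. This is a counterpart of James' weak compactness theorem without any boundedness assumption. In a Banach space it suffices to test maxima of two affine functions, and the set is then weakly locally compact modulo its lineality space. Both results hold for convex functions as well. In particular, in Banach spaces, coercivity and weak compactness follow from solution existence, up to a linear term and a quotient.
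\end{abstract}

\section{Introduction}

A \textit{generalized polyhedral convex set}, in the sense of Bonnans and Shapiro \cite[Definition~2.195]{BS}, is the part of a closed affine subspace on which finitely many continuous linear inequalities hold. These sets and the corresponding functions were studied in locally convex spaces by Luan and Yen \cite{LYen} and by Luan, Yao, and Yen \cite{LYY}. Luan and Yao \cite[Theorem~3.1]{LY} then proved an analogue of the theorem of Frank and Wolfe \cite{FW}: a generalized polyhedral convex function attains its infimum on a generalized polyhedral convex set whenever that infimum is finite. They also obtained an Eaves-type existence theorem and several duality theorems. These results assume neither compactness nor coercivity. It is natural to ask which other constraint sets admit such a theory.

\medskip
For bounded sets the answer is given by James' theorem \cite{James}. A bounded closed convex subset of a complete locally convex space is weakly compact as soon as every continuous linear functional attains its infimum on it. For unbounded sets this test is too weak, since on any closed convex cone a linear functional with a finite infimum attains it at the origin.

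\medskip
In finite dimensions, solution existence on unbounded convex sets is governed by asymptotes and by the closedness of projections; see Mirkil \cite{Mirkil}, Klee \cite{Klee}, and Mart\'{\i}nez-Legaz, Noll, and Sosa \cite{MNS}. Local compactness is automatic there. In reflexive Banach spaces, Adly, Ernst, and Th\'era \cite{AET} and Ernst, Th\'era, and Z\u{a}linescu \cite{ETZ} derived coercivity properties from solution existence under all small uniform perturbations, or under all closed convex constraints.

\medskip
James' theorem itself has several extensions. One-sided and conic versions for bounded sets are given in \cite{COP,Orihuela}. Orihuela and Ruiz Gal\'an \cite{ORG}, for supercoercive functions, and Saint Raymond \cite{SR}, in general, showed that a proper function on a Banach space has relatively weakly compact sublevel sets if all its continuous linear perturbations attain their minima. Moors \cite{Moors} found a short proof. Delbaen and Orihuela \cite{DO} treated unbounded sets and functions for which the attaining functionals contain a nonempty Mackey open set. In each of these extensions, the hypotheses say from the outset that the domain of the support function, or of the conjugate function, has an interior point. This amounts to coercivity up to a linear term, and it fails for every generalized polyhedral convex set of infinite dimension.

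\medskip
Our purpose is to prove a James-type theorem with no such hypothesis, using the objective functions of \cite{LY} as tests. There are two main results. Theorem~\ref{thm_banach} concerns a proper lower semicontinuous convex function $\varphi$ on a Banach space. If $\varphi+\max\{\ell_1,\ell_2\}$ attains its infimum whenever $\ell_1,\ell_2$ are continuous affine functions and the infimum is finite, then $\varphi$ is the sum of a linear functional and a function with weakly compact sublevel sets on a quotient space. For instance, \textit{a closed convex set which contains no line and whose continuous linear images in the plane are closed is weakly locally compact}. Theorem~\ref{thm_lcs} deals with complete locally convex spaces. It shows, in particular, that \textit{a closed convex set which contains no line and satisfies the Frank--Wolfe-type theorem of {\rm \cite{LY}} is weakly complete}. For bounded sets, weak completeness is the same as weak compactness. In the second result, polyhedral objective functions are not enough, and the generalized polyhedral ones are essential. James' theorem is used in the proofs.

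\medskip
Section 2 fixes the terminology and lists the results that we quote. Banach spaces are treated in Section 3 and locally convex spaces in Section 4, together with examples showing the limits of the theorems. Section 5 contains the consequences for duality.

\section{Preliminaries}

All spaces are real. Unless more is specified, $X$ is a \textit{locally convex Hausdorff topological vector space} (lcHtvs) with dual $X^*$. By $\Gamma(X)$ we denote the set of proper lower semicontinuous convex functions on $X$. The effective domain, the epigraph, and the conjugate of $\varphi$ are written $\dom\varphi$, $\epi\varphi$, and $\varphi^*$. The indicator function of a set $D$ is $\delta_D$.

\begin{definition} {\rm (See \cite[Definition~2.195]{BS} and \cite[Theorem~3.2]{LYY})} A set is \textit{polyhedral convex} if it is an intersection of finitely many closed half-spaces. The intersection of such a set with a closed affine subspace is \textit{generalized polyhedral convex}. A proper function $f$ is \textit{(generalized) polyhedral convex} if $\dom f$ is (generalized) polyhedral convex and $f$ coincides on $\dom f$ with the maximum of finitely many continuous affine functions.
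\end{definition}

\begin{definition} A proper convex function $\varphi$ on $X$ has the \textit{Frank--Wolfe property} if, for every proper generalized polyhedral convex function $f$, the infimum of $\varphi+f$ is attained whenever it is finite. It has the \textit{two-piece property} if this holds for all $f=\max\{\ell_1,\ell_2\}$, where $\ell_1,\ell_2$ are continuous affine functions. A nonempty convex set $D$ is said to have one of these properties if $\delta_D$ has it.
\end{definition}

The name refers to \cite[Theorem~3.1]{LY}. The Frank--Wolfe sets of \cite{MNS} are defined through quadratic objectives and form a different class. If $\varphi$ has the Frank--Wolfe property, then $\varphi+\delta_L$ has the two-piece property for every closed affine subspace $L$ which meets $\dom\varphi$. Only this consequence will be used.

\begin{lemma}\label{lem_planar} A nonempty convex set $D\subset X$ has the two-piece property if and only if $T(D)$ is closed for every continuous linear mapping $T:X\to\R^2$.
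\end{lemma}
\begin{proof} Let $S=T(D)$ and suppose that $s\in\overline S\setminus S$. Then $s$ is not an interior point of $\overline S$. Hence there are affine functions $a,b$ on $\R^2$ whose only common zero is $s$, with $a\geq0$ on $S$. The function $a+|b|=\max\{a+b,a-b\}$ has infimum $0$ on $S$ and does not attain it. So the two-piece property fails.

Conversely, let all the sets $T(D)$ be closed, and let $S=(\ell_1,\ell_2)(D)$. Then $S$ and its coordinate projections are closed. Suppose that $\max\{s_1,s_2\}$ has a finite infimum $\gamma$ on $S$, and take a minimizing sequence $(s^k)$. If it has a bounded subsequence, then $\gamma$ is attained. Otherwise we may assume that $s^k_1\to-\infty$ and $s^k_2\to\gamma$. Then $(-1,0)$ is a recession direction of $S$, so $\gamma$ is the infimum of $s_2$ on $S$. This infimum is attained. Moving a minimizer far enough in the direction $(-1,0)$, we reach a point where $\max\{s_1,s_2\}=\gamma$. $\hfill\Box$
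\end{proof}

For a nonempty closed convex set $C$, let $0^+C$ be its recession cone and let $\lin C=0^+C\cap(-0^+C)$ be its \textit{lineality space}. This space consists of the common zeros of the continuous linear functionals that are bounded below on $C$. We write $C/\lin C$ for the image of $C$ in the quotient space by $\lin C$. It is closed and convex, and it contains no line.

For $\varphi\in\Gamma(X)$, put
$$V_\varphi=\{v\in X\mid \ip{y-y'}{v}=0,\ \forall y,y'\in\dom\varphi^*\},$$
and let $q:X\to X/V_\varphi$ be the quotient mapping. Since $\varphi=\varphi^{**}$, each $y\in\dom\varphi^*$ gives a decomposition
\begin{equation}\label{eq_dec}
\varphi(x)=\ip{y}{x}+\psi_y(qx)\quad(x\in X),\qquad \psi_y\in\Gamma(X/V_\varphi).
\end{equation}
Here $\lin(\epi\varphi)=\{(v,\ip{y}{v})\mid v\in V_\varphi\}$. The mapping $(x,s)\mapsto(qx,s-\ip{y}{x})$ therefore identifies $\epi\varphi/\lin(\epi\varphi)$ with $\epi\psi_y$. The function $\psi_y$ is bounded below, and it inherits the Frank--Wolfe property and the two-piece property from $\varphi$. If $\varphi=\delta_D$, then $V_\varphi=\lin D$.

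\medskip
A set is \textit{weakly complete} if every weakly Cauchy net in it converges weakly to a point of the set. We say that a closed convex set $C$ has \textit{weakly compact slices} if there is a continuous linear functional $p$ such that $\{x\in C\mid p(x)\leq c\}$ is weakly compact for all $c\in\R$.

\begin{remark}\label{rem_slices} A set $C$ with weakly compact slices is weakly locally compact. It is weakly complete, because a weakly Cauchy net eventually stays in one slice. If $C$ contains no half-line, then it is weakly compact. Indeed, suppose that $x_0,x_k\in C$ and $p(x_k)\to\infty$. The points $x_0+(x_k-x_0)/p(x_k-x_0)$ eventually lie in one slice, so they have a weak cluster point $x_0+d$. Then $p(d)=1$ and $x_0+td\in C$ for all $t\geq0$.
\end{remark}

The main result that we quote is the following.

\begin{theorem}\label{thm_james} {\rm (See James \cite{James})} A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.
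\end{theorem}

We also use four standard facts.
\begin{description}
\item{(F1)} A linear subspace of the dual of a Banach space is weakly$^*$ closed if its intersection with the closed unit ball is weakly$^*$ closed \cite[Section~2.7]{Megginson}.
\item{(F2)} Let $e_n$ be nonzero vectors in a Banach space. Suppose that $\|u\|\leq\kappa_n\|u+te_n\|$ for all $u\in\spn\{e_1,\dots,e_{n-1}\}$ and $t\in\R$, where $\kappa_n\geq1$ and $\prod\kappa_n<\infty$. Then $(e_n)$ is a Schauder basis of its closed linear span, and the coefficient functionals satisfy $\sup_n\|e_n^*\|\,\|e_n\|<\infty$ \cite[Section~4.1]{Megginson}.
\item{(F3)} For a continuous seminorm $\nu$ on $X$, let $X_\nu$ be the completion of the normed space $X/\ker\nu$. If $X$ is complete, then it is the projective limit of the Banach spaces $X_\nu$ \cite[II.5.4]{Schaefer}.
\item{(F4)} Let $\varphi$ be proper convex, and let $f$ be real-valued, continuous and convex. If $\varphi+f$ is bounded below, then $\varphi+\ell$ is bounded below for some continuous affine function $\ell\leq f$. This follows from Fenchel's duality theorem \cite[Section~2.8]{Zalinescu}.
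\end{description}

\section{Solution Existence in Banach Spaces}

\begin{theorem}\label{thm_banach} {\rm (James-type theorem I)} Let $X$ be a Banach space, and let $\varphi\in\Gamma(X)$ have the two-piece property. Then there is $y\in\dom\varphi^*$ such that all the sublevel sets of the function $\psi_y$ in \eqref{eq_dec} are weakly compact.
\end{theorem}

The proof rests on two lemmas. The first one produces coercivity. We state it in a form which also covers weak$^*$ topologies, as needed in Section 5.

\begin{lemma}\label{lem_core} Let $Y$ be a Banach space, and let $X$ be a linear subspace of $Y^*$ which separates the points of $Y$. Give $X$ the topology $\sigma(X,Y)$. Suppose that a proper convex function $\varphi$ on $X$ has the two-piece property and that $G:=\dom\varphi^*\subset Y$ is nonempty. Put $Z=\spn(G-G)$. Then:
\begin{description}
\item{\rm (a)} $Z$ is norm closed, and its closed unit ball is $\sigma(Y,X)$-closed in the closed unit ball of $Y$;
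\item{\rm (b)} there are $y\in G$ and $\rho>0$ such that $\varphi^*$ is bounded above on $\{y+v\mid v\in Z,\ \|v\|\leq\rho\}$.
\end{description}
\end{lemma}
\begin{proof} For $y\in G$, let $M(y)$ be the set of minimizers of $\varphi-\ip{y}{\cdot}$. It is nonempty by the two-piece property with $\ell_1=\ell_2$. Consider the convex cone
$$R(y)=\{v\in Y\mid y+tv\in G\ \text{ for some } t>0\}.$$

\textit{Step 1. For every $y\in G$,}
\begin{equation}\label{eq_radial}
R(y)=\Big\{v\in Y\ \Big|\ \sup_{x\in M(y)}\ip{v}{x}<\infty\Big\}.
\end{equation}
The inclusion $\subset$ follows from the inequality
\begin{equation}\label{eq_subgr}
t\ip{v}{x}\leq\varphi^*(y+tv)-\varphi^*(y)\qquad(x\in M(y),\ t>0).
\end{equation}
Conversely, let $\sup_{x\in M(y)}\ip{v}{x}<a<\infty$. The function $\chi=\varphi-\ip{y}{\cdot}+\varphi^*(y)$ is nonnegative, and its zero set is $M(y)$. Hence $\chi+\max\{a-\ip{v}{\cdot},0\}$ is positive everywhere. Its infimum $\varepsilon$ is attained, so $\varepsilon>0$. Fix $x_0\in M(y)$ and put $d=a-\ip{v}{x_0}>0$. If $\ip{v}{x}\geq a$, then $\theta=d/\ip{v}{x-x_0}$ lies in $(0,1]$, and $v$ takes the value $a$ at $x_0+\theta(x-x_0)$. Therefore
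$$\varepsilon\leq\chi(x_0+\theta(x-x_0))\leq\theta\chi(x),$$
that is, $\chi(x)\geq(\varepsilon/d)\ip{v}{x-x_0}$. If $\ip{v}{x}<a$, then $\chi(x)\geq0>(\varepsilon/d)(\ip{v}{x}-a)$. Thus $\chi-(\varepsilon/d)\ip{v}{\cdot}$ is bounded below, and $y+(\varepsilon/d)v\in G$.

\smallskip
\textit{Step 2. There are an integer $n$ and an open ball $U$ centered at a point of $G$ such that $G\cap U$ is closed in $U$ and $\varphi^*$ is $n$-Lipschitz on $G\cap U$.}

For all sufficiently large positive integers $n$, the function
$$h_n(y)=\sup\{\ip{y}{x}-\varphi(x)\mid x\in X,\ \|x\|\leq n\}$$
is finite and $n$-Lipschitz on $Y$, since $\varphi$ is proper and $G\neq\emptyset$. The graph
$$H=\{(y,\varphi^*(y))\mid y\in G\}=\epi\varphi^*\setminus\bigcup_{k\geq1}\big(\epi\varphi^*+(0,1/k)\big)$$
is a nonempty $G_\delta$ subset of the Banach space $Y\times\R$, so it is a Baire space. Since every $M(y)$ is nonempty, $H$ is covered by its closed subsets $\{(y,s)\in H\mid s=h_n(y)\}$. One of them has an interior point in $H$. This gives $n$, $y_0\in G$, and $\eta>0$ such that
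\begin{equation}\label{eq_baire}
y\in G,\quad \|y-y_0\|<\eta,\quad |\varphi^*(y)-\varphi^*(y_0)|<\eta\quad\Longrightarrow\quad\varphi^*(y)=h_n(y).
\end{equation}
Let $U$ be the open ball with center $y_0$ and radius $r=\eta/(2n)$, and let $y\in G\cap U$. The restriction of $\varphi^*$ to $[y_0,y]$ is finite, convex and lower semicontinuous, hence continuous. If $|\varphi^*(y)-\varphi^*(y_0)|\geq\eta/2$, then some $y'\in[y_0,y]$ satisfies $|\varphi^*(y')-\varphi^*(y_0)|=\eta/2$. By \eqref{eq_baire}, this number equals $|h_n(y')-h_n(y_0)|<nr=\eta/2$, which is impossible. So \eqref{eq_baire} applies to $y$, and $\varphi^*=h_n$ on $G\cap U$. The lower semicontinuity of $\varphi^*$ now shows that $G\cap U$ is closed in $U$.

For $y\in G\cap U$, using \eqref{eq_subgr} with a small $t$ together with \eqref{eq_radial}, we obtain
\begin{equation}\label{eq_radial2}
R(y)=\{v\in Y\mid \ip{v}{x}\leq n\|v\|,\ \forall x\in M(y)\}.
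\end{equation}
In particular, $R(y)$ is norm closed for every $y\in G\cap U$.

\smallskip
\textit{Step 3. For some $y\in G\cap U$, the cone $R(y)$ is a linear subspace.}

Suppose not. Put $y_1=y_0$. Given $y_k\in G\cap U$, choose $v_k\in R(y_k)$ with $-v_k\notin R(y_k)$. After scaling, $y_k+2v_k\in G$ and $\|v_k\|\leq2^{-k-1}r$. Put $y_{k+1}=y_k+v_k$. All these points lie in the bounded closed convex set $G_0=\{y\in G\mid\|y-y_0\|\leq r/2\}$. Since $y_{k+1}$ is the midpoint of $y_k$ and $y_k+2v_k$, we have $R(y_k)\subset R(y_{k+1})$ and $\pm v_k\in R(y_{k+1})$.

As $R(y_k)$ is closed, there is $\xi_k\in Y^*$ with $\xi_k\geq0$ on $R(y_k)$ and $\xi_k(v_k)>0$. It vanishes at $v_1,\dots,v_{k-1}$. So the affine function $a_k=\xi_k(\cdot-y_k)$ satisfies
\begin{equation}\label{eq_chain}
a_k\geq0\ \text{ on } G,\qquad a_k(y_j)=0\ \text{ for } 1\leq j\leq k,\qquad a_k(y_{k+1})>0.
\end{equation}
Define
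$$\bar y=\sum_{j\geq1}2^{-j}y_j\in G_0,\qquad w=\sum_{j\geq1}j\,2^{-j}(y_1-y_j).$$
The point $\bar y+2^{-j}(y_1-y_j)$ is again an infinite convex combination of points of $G_0$, so $y_1-y_j\in R(\bar y)$. Since $R(\bar y)$ is a closed convex cone, it contains $w$. Thus $\bar y+tw\in G$ for some $t>0$. But for $k\geq1/t$, \eqref{eq_chain} gives
$$a_k(\bar y+tw)=\sum_{j>k}2^{-j}(1-tj)\,a_k(y_j)<0.$$
This contradicts the inequality $a_k\geq0$ on $G$.

\smallskip
To finish, take $y$ from Step 3. Since $G-y\subset R(y)\subset Z$, we have $R(y)=Z$. So $Z$ is norm closed. By \eqref{eq_radial} and \eqref{eq_radial2}, its closed unit ball is
$$\{v\in Y\mid\|v\|\leq1\ \text{ and }\ \ip{v}{x}\leq n,\ \forall x\in M(y)\}.$$
This proves (a). Let $B\subset U$ be a closed ball centered at $y$. The set $(G\cap B)-y$ is closed, convex and absorbing in the Banach space $Z$. Hence it is a neighborhood of $0$ in $Z$. As $\varphi^*=h_n$ is bounded on $G\cap B$, (b) follows. $\hfill\Box$
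\end{proof}

The second lemma passes from coercivity to compactness. Its reduction to James' theorem is adapted from Moors \cite{Moors}.

\begin{lemma}\label{lem_compact} Let $E$ be a Banach space, and let $\psi\in\Gamma(E)$ have the two-piece property. If $\psi\geq1+\rho\|\cdot\|$ for some $\rho>0$, then the sublevel sets of $\psi$ are weakly compact.
\end{lemma}
\begin{proof} The set
$$S=\{(0,0)\}\cup\{\psi(x)^{-2}(x,1)\mid x\in\dom\psi\}\subset E\times\R$$
is bounded. We show that each $(v,\beta)\in E^*\times\R$ attains its supremum $\lambda\geq0$ on $S$. If $\lambda=0$, it is attained at the origin. Let $\lambda>0$. Then
\begin{equation}\label{eq_square}
\lambda\psi(x)^2\geq\ip{v}{x}+\beta\qquad(x\in\dom\psi),
\end{equation}
and there are $x_k$ with $(\ip{v}{x_k}+\beta)/\psi(x_k)^2\to\lambda$. Since $\ip{v}{x_k}\leq\|v\|\psi(x_k)/\rho$, the sequence $(\psi(x_k))$ is bounded, and so is $(x_k)$. We may assume that $\psi(x_k)\to b\geq1$ and $\ip{v}{x_k}\to a$. Then $\lambda b^2=a+\beta$.

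Fix $x\in\dom\psi$ and $\theta\in[0,1]$. Apply \eqref{eq_square} at $(1-\theta)x_k+\theta x$, use the convexity of $\psi$, and let $k\to\infty$. This yields
$$\lambda\big(b+\theta(\psi(x)-b)\big)^2\geq a+\beta+\theta(\ip{v}{x}-a).$$
The two sides agree at $\theta=0$. Comparing their derivatives there, we get $2\lambda b(\psi(x)-b)\geq\ip{v}{x}-a$. Hence the function
$$x\mapsto\Big[\psi(x)-b-\frac{\ip{v}{x}-a}{2\lambda b}\Big]+|\ip{v}{x}-a|$$
is a sum of two nonnegative terms, and it tends to $0$ along $(x_k)$. It is also the sum of $\psi$ and a maximum of two continuous affine functions. So it vanishes at some $\bar x$. Then $\ip{v}{\bar x}=a$ and $\psi(\bar x)=b$, which shows that $\lambda$ is attained.

By Theorem~\ref{thm_james}, the closed convex hull of $S$ is weakly compact. Its projection $K$ to $E$ is weakly compact and convex, and it contains $0$. For $c\geq1$, the closed convex set $\{x\mid\psi(x)\leq c\}$ lies in $c^2K$, so it is weakly compact. $\hfill\Box$
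\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm_banach}} Apply Lemma~\ref{lem_core} with $Y=X^*$. By (a) and (F1), the space $Z$ is weakly$^*$ closed. Hence $Z=V_\varphi^\perp$, which is the dual of $X/V_\varphi$. By (b), there are $y\in\dom\varphi^*$, $\rho>0$, and $\gamma\in\R$ such that
$$\varphi(x)\geq\ip{y+v}{x}-\gamma\qquad(x\in X,\ v\in V_\varphi^\perp,\ \|v\|\leq\rho).$$
Taking the supremum over $v$, we obtain $\psi_y\geq\rho\|\cdot\|-\gamma$ on $X/V_\varphi$. It remains to apply Lemma~\ref{lem_compact} to $\psi_y+\gamma+1$. $\hfill\Box$

\begin{remark} The results of \cite{DO,Moors,ORG,SR} test with one affine function, but their hypotheses include an interior point of $\dom\varphi^*$. In Theorem~\ref{thm_banach}, the existence of such a point relative to the weakly$^*$ closed affine hull is a conclusion. Step 3 above is in the spirit of the relative interior results for infinite-dimensional polytopes; cf. Fonf and Vesel\'y \cite{FV}.
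\end{remark}

\begin{corollary}\label{cor_sets} Let $D$ be a nonempty closed convex subset of a Banach space $X$. Suppose that $T(D)$ is closed for every continuous linear mapping $T:X\to\R^2$. Then $D/\lin D$ has weakly compact slices. In particular:
\begin{description}
\item{\rm (a)} if $D$ contains no half-line, then $D$ is weakly compact;
\item{\rm (b)} if $D$ has an interior point, then $X/\lin D$ is reflexive.
\end{description}
\end{corollary}
\begin{proof} By Lemma~\ref{lem_planar}, Theorem~\ref{thm_banach} applies to $\delta_D$. The functional $y$ vanishes on $\lin D$, and the sublevel sets of $\psi_y$ are the slices of $D/\lin D$ defined by $-y$. Assertion (a) follows from Remark~\ref{rem_slices}. In case (b), one of the slices contains a closed ball of $X/\lin D$. $\hfill\Box$
\end{proof}

The converse of Theorem~\ref{thm_banach} fails even for $\varphi(x)=e^x$ on $\R$, because of an asymptote. For a class which includes all strictly convex functions, the theorem leads to an exact criterion.

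\begin{corollary} Let $X$ be a Banach space, and suppose that $\varphi\in\Gamma(X)$ is not affine on any half-line in $\dom\varphi$. The following are equivalent:
\begin{description}
\item{\rm (a)} $\varphi$ has the two-piece property;
\item{\rm (b)} for every $x^*\in\dom\varphi^*$, the sublevel sets of $\varphi-x^*$ are weakly compact;
\item{\rm (c)} for every continuous convex function $f:X\to\R$, the infimum of $\varphi+f$ is attained whenever it is finite.
\end{description}
\end{corollary}
\begin{proof} Assume (a). Here $V_\varphi=\{0\}$, so $\varphi-y$ has weakly compact sublevel sets for some $y\in X^*$. Let $x^*\in\dom\varphi^*$, and let $A$ be a nonempty sublevel set of $\varphi-x^*$. Each slice of $A$ defined by $x^*-y$ lies in a sublevel set of $\varphi-y$, so it is weakly compact. If $A$ contained a half-line with direction $d$, then $(d,0)$ would be a recession direction of $\epi(\varphi-x^*)$. The function $\varphi-x^*$ has a minimizer $\bar x$, and it would be constant on $\bar x+\R_+d$. This is excluded, so $A$ is weakly compact by Remark~\ref{rem_slices}.

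Assume (b), and let $\varphi+f$ be bounded below. With $\ell$ as in (F4), each sublevel set of $\varphi+f$ is a closed convex subset of a sublevel set of $\varphi+\ell$. So it is weakly compact, and (c) follows. Clearly, (c) implies (a). $\hfill\Box$
\end{proof}

\begin{example} Two affine functions cannot be replaced by one. Let $D$ be the cone of nonnegative sequences in $c_0$. Every continuous linear functional which is bounded below on $D$ attains its minimum at $0$. The cone contains no line, but its intersection with the closed unit ball is not weakly compact.
\end{example}

\section{Solution Existence in Locally Convex Spaces}

\textit{Does Theorem~\ref{thm_banach} carry over to spaces which are not normable?} The next example shows that, even in a Fr\'echet space, polyhedral convex objective functions need not detect a lack of weak compactness.

\begin{example}\label{ex_frechet} Let $X=c_0\times\R^{\mathbb N}$, where $\R^{\mathbb N}$ has the product topology, and let
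$$D=\{(x,t)\in X\mid |x_n|\leq t_n,\ \forall n\}.$$
This closed convex cone contains no line. A continuous linear mapping $T:X\to\R^k$ has the form $T(x,t)=\sum_nx_nv_n+\sum_{n\leq m}t_nw_n$ with $\sum_n\|v_n\|<\infty$. Hence
$$T(D)={\rm cone}\{w_n\pm v_n\mid n\leq m\}+\spn\{v_n\mid n>m\}$$
is polyhedral. Minimizing a polyhedral convex function over $D$ thus reduces to a finite-dimensional linear program, and every finite infimum is attained. However, $D$ contains the product of the closed unit ball of $c_0$ and the point $(1,1,\dots)$. This set is bounded, closed and convex, but not weakly compact. So $D$ is not weakly complete.
\end{example}

With generalized polyhedral convex objective functions, no such example exists.

\begin{theorem}\label{thm_lcs} {\rm (James-type theorem II)} Let $X$ be a lcHtvs, and let $\varphi\in\Gamma(X)$ have the Frank--Wolfe property. If $X/V_\varphi$ is complete, then $\epi\varphi/\lin(\epi\varphi)$ is weakly complete.
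\end{theorem}

The completeness assumption holds if $X$ is a Fr\'echet space. It also holds if $X$ is complete and $\epi\varphi$ contains no line. We again need two lemmas.

\begin{lemma}\label{lem_transfer} Let $\varphi$ be a proper convex function on a lcHtvs $W$ which is bounded below and has the two-piece property. Let $T$ be a continuous linear mapping from $W$ to a Banach space $F$, and let $K$ be the closure of $\{(Tx,s)\mid(x,s)\in\epi\varphi\}$ in $F\times\R$. Then $K/\lin K$ has weakly compact slices.
\end{lemma}
\begin{proof} The set $K$ is the epigraph of a function $\chi\in\Gamma(F)$ with $\chi\circ T\leq\varphi$. For every continuous $f:F\to\R$,
$$\inf(\chi+f)=\inf\{s+f(u)\mid(u,s)\in K\}=\inf(\varphi+f\circ T).$$
So $T$ maps minimizers of $\varphi+f\circ T$ to minimizers of $\chi+f$, and $\chi$ has the two-piece property. By Theorem~\ref{thm_banach}, $K/\lin K$ can be identified with the epigraph of a function which is bounded below and has weakly compact sublevel sets. The slices of that epigraph defined by the last coordinate are weakly compact. $\hfill\Box$
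\end{proof}

To prove Theorem~\ref{thm_lcs}, we may replace $\varphi$ by the function $\psi_y$ in \eqref{eq_dec}, make a translation, and add a constant. So, \textit{until the end of the proof, $X$ is complete, $\varphi$ is bounded below, $\varphi(0)=0$, and $C:=\epi\varphi$ contains no line.}

For a continuous seminorm $\nu$ on $X$, let $E_\nu=X_\nu\times\R$ with the sum norm, and let $\pi_\nu:X\times\R\to E_\nu$ be the canonical mapping. Put
$$C_\nu=\overline{\pi_\nu(C)},\qquad V_\nu=\lin C_\nu.$$
Since $0\in C$, we have $V_\nu\subset C_\nu$. For $\mu\geq\nu$, the canonical mapping $\pi_{\nu\mu}:E_\mu\to E_\nu$ sends $C_\mu$ into $C_\nu$, and hence $V_\mu$ into $V_\nu$. By Lemma~\ref{lem_transfer}, each $C_\nu/V_\nu$ is weakly complete. The difficulty, which occurs in Example~\ref{ex_frechet}, is that the spaces $V_\nu$ may be large although $C$ contains no line. Restricting $\varphi$ to a suitable closed subspace rules this out.

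\begin{lemma}\label{lem_finite} For every $\nu$ there is $\mu\geq\nu$ such that $\pi_{\nu\mu}(V_\mu)$ is finite-dimensional.
\end{lemma}
\begin{proof} Suppose that, for some $\nu$, the space $\pi_{\nu\mu}(V_\mu)$ is infinite-dimensional for all $\mu\geq\nu$. Let $P$ be the convex cone of continuous linear functionals on $X\times\R$ that are bounded below on $C$. Since $\lin C=\{0\}$, the linear space $P-P$ separates the points of $X\times\R$.

Put $\varepsilon_n=4^{-n}$ and $\kappa_n=(1+\varepsilon_n)/(1-2\varepsilon_n)$. We construct $z_n\in C$ and $p_n,p_n'\in P$ such that, with $e_n=\pi_\nu z_n$,
\begin{align}
&\|e_n\|\geq n,\quad \|u\|\leq\kappa_n\|u+te_n\|\quad(u\in\spn\{e_i\mid i<n\},\ t\in\R),\label{eq_basic}\\
&|p_j(z_n)|+|p_j'(z_n)|\leq2^{-n}\quad(j<n),\label{eq_small}\\
&(p_n-p_n')(z_n)=1,\quad(p_n-p_n')(z_i)=0\quad(i<n).\label{eq_triang}
\end{align}
Condition \eqref{eq_basic} makes $z_1,\dots,z_n$ linearly independent. So, once $z_n$ has been chosen, there are $p_n,p_n'\in P$ satisfying \eqref{eq_triang}. Start with $z_1=(0,1)$.

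Let $n\geq2$. Take $\mu\geq\nu$ so large that the functionals $p_j,p_j'$ with $j<n$ factor through continuous linear functionals on $E_\mu$. The latter are bounded below on $C_\mu$, so they vanish on $V_\mu$. Choose finitely many $\xi_k\in E_\nu^*$ of norm one such that $\max_k|\xi_k(u)|\geq(1-\varepsilon_n)\|u\|$ on $\spn\{e_i\mid i<n\}$. By our assumption, there is $v\in V_\mu$ such that $\pi_{\nu\mu}v$ has norm $n+1$ and is annihilated by all the $\xi_k$. Since $v\in C_\mu$, we can take $z_n\in C$ with $\pi_\mu z_n$ so close to $v$ that \eqref{eq_small} holds, $\|e_n\|\geq n$, and $|\xi_k(e_n)|\leq\varepsilon_n\|e_n\|$ for all $k$. For $u\in\spn\{e_i\mid i<n\}$ we then have
$$\|u+te_n\|\geq(1-\varepsilon_n)\|u\|-\varepsilon_n\|te_n\|\geq(1-2\varepsilon_n)\|u\|-\varepsilon_n\|u+te_n\|.$$
This gives \eqref{eq_basic} and completes the construction.

The closed linear span of the $z_n$ contains $(0,1)$, so it equals $W\times\R$ for a closed linear subspace $W\subset X$. Let $E\subset E_\nu$ be the closure of $\pi_\nu(W\times\R)$, and put
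$$K=\overline{\pi_\nu\big(C\cap(W\times\R)\big)}\subset E.$$
The restriction of $\varphi$ to $W$ has the two-piece property, because $\varphi$ has the Frank--Wolfe property and continuous affine functions on $W$ extend to $X$. By Lemma~\ref{lem_transfer}, $K/\lin K$ has weakly compact slices.

We claim that $\lin K=\{0\}$. By \eqref{eq_basic} and (F2), $(e_n)$ is a Schauder basis of $E$ with uniformly bounded coefficient functionals $e_n^*$. Let $p$ be one of the functionals $p_j,p_j'$. By \eqref{eq_small}, the series $\tilde p=\sum_np(z_n)e_n^*$ converges in $E^*$. The continuous functionals $\tilde p\circ\pi_\nu$ and $p$ agree at every $z_n$, hence on $W\times\R$. So $\tilde p$ is bounded below on $K$ and vanishes on $\lin K$. For $u=\sum_na_ne_n\in\lin K$, this fact and \eqref{eq_triang} give
$$a_j=-\sum_{n>j}a_n\,(p_j-p_j')(z_n)\qquad(j\geq1).$$
By \eqref{eq_small}, $\sup_j|a_j|\leq\frac12\sup_n|a_n|<\infty$. Thus $u=0$, as claimed.

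Consequently, there is $\xi\in E^*$ such that all the sets $K_c=\{u\in K\mid\xi(u)\leq c\}$ are weakly compact. Since $0,e_n\in K$, the unit vectors $u_n=e_n/\|e_n\|$ satisfy $tu_n\in K$ for $0\leq t\leq n$. In particular, they lie in $K_{\|\xi\|}$. Every weak cluster point of $(u_n)$ is annihilated by all the $e_j^*$, so $u_n\to0$ weakly. Hence, for each $t>0$, we have $tu_n\in K_1$ when $n$ is large. This contradicts the boundedness of $K_1$. $\hfill\Box$
\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm_lcs}} For a fixed $\nu$, the spaces $\pi_{\nu\mu}(V_\mu)$ decrease as $\mu$ increases. By Lemma~\ref{lem_finite}, for all sufficiently large $\mu$ they are equal to one finite-dimensional space $N_\nu\subset V_\nu$. It follows that $\pi_{\nu\mu}(N_\mu)=N_\nu$ for all $\mu\geq\nu$.

Let us show that $N_\nu=\{0\}$. The dual spaces $N_\mu^*$ form a direct system of vector spaces with injective connecting mappings. An element $w\in N_\nu$ is a linear functional on $N_\nu^*$, and it extends to a linear functional on the algebraic direct limit. Since the spaces $N_\mu$ are finite-dimensional, the restrictions of this extension form a compatible family $w_\mu\in N_\mu$ with $w_\nu=w$. By (F3), there is $z\in X\times\R$ with $\pi_\mu z=w_\mu$ for all $\mu$. For every $t\in\R$ and every $\mu$, we have $\pi_\mu(tz)\in V_\mu\subset\overline{\pi_\mu(C)}$. Since $C$ is closed, $tz\in C$. As $C$ contains no line, $z=0$ and $w=0$.

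Now let $(z_\alpha)$ be a weakly Cauchy net in $C$. Given $\nu$, choose $\mu\geq\nu$ with $\pi_{\nu\mu}(V_\mu)=\{0\}$. The image of the net in $C_\mu/V_\mu$ converges weakly, by Lemma~\ref{lem_transfer} and Remark~\ref{rem_slices}. Since $\pi_{\nu\mu}$ factors continuously through $E_\mu/V_\mu$, the net $(\pi_\nu z_\alpha)$ converges weakly to some $u_\nu\in E_\nu$. The family $(u_\nu)$ is compatible. By (F3), there is $z\in X\times\R$ with $\pi_\nu z=u_\nu$ for all $\nu$. Every continuous linear functional on $X\times\R$ factors through some $E_\nu$, so $z_\alpha\to z$ weakly. Finally, $z\in C$ because $C$ is closed and convex. $\hfill\Box$

\begin{corollary}\label{cor_lcs} Let $D\subset X$ be a nonempty closed convex set with the Frank--Wolfe property. If $X/\lin D$ is complete, then $D/\lin D$ is weakly complete. In particular, all its bounded closed convex subsets are weakly compact.
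\end{corollary}
\begin{proof} Theorem~\ref{thm_lcs} for $\varphi=\delta_D$ shows that $(D/\lin D)\times\R_+$ is weakly complete. The last assertion holds because bounded sets are weakly precompact. $\hfill\Box$
\end{proof}

The next two examples show that weak completeness cannot be improved to weak local compactness, and that sequential completeness of the space is not sufficient.

\begin{example} In $X=\R^{\mathbb N}$, consider the closed convex set
$$D=\{t\in X\mid t_{m+1}\geq t_1^2+\dots+t_m^2,\ \forall m\geq1\}.$$
It contains no half-line. Any coordinate of a point of $D$ can be made arbitrarily large within $D$ without changing the preceding ones. So $D$ is not weakly locally compact.

Nevertheless, $D$ has the Frank--Wolfe property. Write a generalized polyhedral convex function as $f=f_0+\delta_L$, where $f_0$ is polyhedral convex and $L$ is a closed affine subspace. The function $f_0$ and each equation defining $L$ involve finitely many coordinates. An equation whose last variable is $t_{m+1}$ expresses $t_{m+1}$ as an affine function of $t_1,\dots,t_m$. It therefore makes $t_1,\dots,t_{m+1}$ bounded on $D\cap L$. If such equations occur for arbitrarily large $m$, then $D\cap L$ is compact, and the infimum of $f$ is attained. Otherwise $f$ depends on finitely many coordinates. The problem then reduces to minimizing a linear function under finitely many convex quadratic and linear constraints in a Euclidean space. In that case a finite infimum is attained; see \cite{LZ}.
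\end{example}

\begin{example} Let $I$ be uncountable, and let $X\subset\R^I$ be the space of countably supported functions with the product topology. This space is sequentially complete. The closed convex set $D=X\cap[0,1]^I$ is sequentially compact, so every lower semicontinuous function attains its infimum on it. But $D$ is a proper dense subset of $[0,1]^I$, and hence it is not weakly complete.
\end{example}

\section{Duality}

Let $D\subset X$ be a nonempty closed convex set, and let $f$ be a proper generalized polyhedral convex function. Following \cite[Section~5]{LY}, consider the problems
$$(\mathcal P)\quad\min\{f(x)\mid x\in D\},\qquad\qquad(\mathcal D)\quad\max\{g(x^*)\mid x^*\in X^*\},$$
where $g(x^*)=-f^*(-x^*)-\delta_D^*(x^*)$. Suppose that $D\cap\dom f\neq\emptyset$, and denote the recession function of $f$ by $f0^+$. If $D$ is generalized polyhedral convex, then by \cite[Theorems~3.1, 3.3, and 5.7]{LY} each of the following conditions implies that $(\mathcal P)$ has a solution:
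\begin{description}
\item{(C1)} $f0^+(v)\geq0$ for all $v\in0^+D$;
\item{(C2)} $f$ is bounded below on $D$;
\item{(C3)} $(\mathcal D)$ has a solution, and the two optimal values are equal and finite.
\end{description}
The validity of any one of these three existence rules already forces compactness properties on $D$.

\begin{theorem}\label{thm_primal} {\rm (A converse theorem for primal solvability)} Let $D\subset X$ be a nonempty closed convex set. Fix one of the conditions {\rm (C1)--(C3)}, and consider only functions $f$ with $D\cap\dom f\neq\emptyset$.
\begin{description}
\item{\rm (a)} Let $X$ be a Banach space. If the condition implies the solvability of $(\mathcal P)$ for every polyhedral convex $f$, then $D/\lin D$ has weakly compact slices.
\item{\rm (b)} Let $X/\lin D$ be complete. If the condition implies the solvability of $(\mathcal P)$ for every generalized polyhedral convex $f$, then $D/\lin D$ is weakly complete.
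\end{description}
\end{theorem}
\begin{proof} Since (C3) implies (C2) and (C2) implies (C1), it suffices to treat (C3). Let $f$ belong to the class in question and have a finite infimum $\gamma$ on $D$. The function $f_1=\max\{f,\gamma\}$ belongs to the same class and agrees with $f$ on $D$. For $f_1$, the value of the dual objective at $0$ is $\inf_Xf_1=\gamma$. By weak duality, (C3) holds for $f_1$. Hence $f_1$, and therefore $f$, attains its infimum on $D$. Now (a) follows from Lemma~\ref{lem_planar} and Corollary~\ref{cor_sets}, and (b) follows from Corollary~\ref{cor_lcs}. $\hfill\Box$
\end{proof}

Applied to a weak$^*$ topology, Lemma~\ref{lem_core} gives a companion result for dual solvability. Relative interior points usually appear as an assumption that ensures dual solutions. Their existence is in fact forced by the dual solvability of one-dimensional problems.

\begin{theorem}\label{thm_dual} {\rm (A converse theorem for dual solvability)} Let $Y$ be a Banach space and $h\in\Gamma(Y)$. Suppose that the Fenchel dual
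$$\max\{-f^*(-x)-h^*(x)\mid x\in Y^*\}$$
of the problem $\min(f+h)$ has a solution whenever $\dom f$ is a segment $[a,b]$, possibly a point, which meets $\dom h$, and $f$ is affine on $[a,b]$. Then the affine hull of $\dom h$ is closed, and the restriction of $h$ to it is finite and continuous on a nonempty relatively open set.
\end{theorem}
\begin{proof} Give $X=Y^*$ the weak$^*$ topology. Every maximum $F$ of two continuous affine functions on $X$ can be written as
$$F(x)=\max\{-\ip{a}{x}-f(a),\,-\ip{b}{x}-f(b)\}=f^*(-x),$$
where $f$ is affine on $[a,b]$ and equal to $+\infty$ elsewhere. Suppose that $h^*+F$ is bounded below. By (F4), there are $y\in Y$ and $c\in\R$ such that $\ell=c-\ip{y}{\cdot}\leq F$ and $h^*+\ell$ is bounded below. The first property gives $y\in[a,b]$, and the second gives $y\in\dom h$. By the hypothesis, $h^*+F$ attains its infimum. So $\varphi=h^*$ has the two-piece property, and $\varphi^*=h$. By Lemma~\ref{lem_core}, the affine hull of $\dom h$ is closed, and $h$ is bounded above on a relatively open ball in it. Being convex, $h$ is continuous on that ball. $\hfill\Box$
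\end{proof}

One question is left open. James \cite{James2} constructed an incomplete normed space on whose closed unit ball every continuous linear functional attains its supremum. \textit{Can the closed unit ball of an incomplete normed space have the Frank--Wolfe property?}

\end{document}
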